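# Sharp generalization thresholds for dissipative quantum models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent PAC-Bayesian bounds measure a layered quantum model by the distance of its layers from the maximally depolarizing channel. We ask at which distance depth starts to cost training data, and find two sharp thresholds. Let $b$ bound the squared Frobenius distance of each layer, multiplied by half the layer dimension. The worst-case sample complexity of an $L$-layer data re-uploading model is bounded in $L$ for $b<1$, of order $L$ for $1\le b<3$, and of order $L\log L$ for $b\ge3$. The thresholds are the smallest values at which a layer can transmit a bit, and a qubit, without error. We prove matching upper and lower bounds through both transitions, up to factors depending only on the layer dimension. The main step shows that a model whose layers cannot protect a qubit is exactly a randomized classifier with bounded Kullback-Leibler cost per layer. A noiseless side register moves the onset of the logarithm from $b=3$ to $b=1$.

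## I. Introduction

Trainable quantum models increasingly contain measurements, feedforward and other non-unitary operations [1]. It is natural to expect that such dissipation limits overfitting. Rodriguez-Grasa, Caro, Eisert, Gil-Fuster, Schreiber and Bravo-Prieto [2] made this expectation quantitative. They write layer $j$ as the maximally depolarizing channel plus a weight matrix $W_j$, and bound the generalization gap by norms of these matrices. Their bounds cover data re-uploading models [3], in which arbitrary input-dependent channels separate the trainable layers.

Existing guarantees do not tell us how much dissipation buys. The leading complexity term of Ref. [2] grows at least linearly in the depth $L$ at fixed norms, and it can grow exponentially. Covering arguments give a sample complexity $O(L\log L)$ at fixed layer dimension [4], but treat unitary and dissipative layers alike. The depth-independent bound of Ref. [5] excludes re-uploading. Noise-dependent bounds have been derived from robustness measures and from Fisher information [6, 7]. To our knowledge, none of these works identifies the layers for which the dependence on depth changes.

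In this work we ask: *how far from depolarizing must the layers be before a deeper model needs more data?* For layers of dimension $d$ with $\frac d2\|W_j\|_F^2\le b$, the answer at fixed $d$ and $b$ is the following.

| Sample complexity | $\frac12\le b<1$ | $1\le b<3$ | $b\ge3$ |
|---|---|---|---|
| Layers act on the whole register | $\Theta(1)$ | $\Theta(L)$ | $\Theta(L\log L)$ |
| With a noiseless side register | $\Theta(L)$ | $\Theta(L\log L)$ | $\Theta(L\log L)$ |

The central entry of the first row is the main difficulty. These models can remember their first layer at any depth, so contraction arguments fail. They also contain continuous families of extreme channels, so they are not mixtures of a fixed finite set of circuits. Moreover, the second row shows that no argument which tolerates a side register can prove the linear bound. We prove it by sampling the quantum trajectories of the model exactly from a short random description of its parameters. This also gives a non-uniform bound, in which each trained layer pays the logarithm of its local coherence length.

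## II. Preliminaries

This section fixes the learning problem, defines three coefficients of a channel, and collects the PAC-Bayesian tools. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

### A. Learning setup

Let $d=2^n$. As in Corollary 5 of Ref. [2], a model with trainable channels $w=(\phi_1,\dots,\phi_L)$ on $\mathbb C^d$ assigns to the label $y\in\{1,\dots,K\}$ the probability

$$f_w(x)[y]=\operatorname{Tr}\big[\Pi_y\,(\phi_L\circ\mathcal E_L^x\circ\cdots\circ\phi_1\circ\mathcal E_1^x)(\rho_0)\big].\tag{1}$$

The state $\rho_0$, the POVM $\{\Pi_y\}$ and the measurable encodings $x\mapsto\mathcal E_j^x$ are arbitrary but fixed. The margin of an example $(x,y)$ is $f_w(x)[y]-\max_{y'\ne y}f_w(x)[y']$. The loss $L_\gamma(f_w)$ is the probability that the margin is at most $\gamma$, and $\hat L_\gamma(f_w)$ is its empirical version on $N$ independent examples.

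The Rademacher complexity of a real-valued class on a sample is $\mathfrak R=\mathbb E\sup_f\frac1N\sum_i\varepsilon_if(x_i)$, with independent uniform signs $\varepsilon_i$. When each layer ranges over a set $\mathcal G$ of channels, we use two measures of sample complexity.

- $\mathsf C_L(\mathcal G)$ is the least number such that $\{x\mapsto f_w(x)[1]\}$ has $\mathfrak R\le\sqrt{\mathsf C_L(\mathcal G)/N}$ for all initial states, encodings, measurements and samples.
- $\mathsf D_L(\mathcal G)$ is the largest number of inputs on which some model (1) can fit every binary labeling with $\hat L_{1/4}=0$.

The first quantity bounds the generalization gap. The second limits every learner: with at most $\mathsf D_L/2$ examples, the expected error is at least $1/4$ on some distribution that the model fits with margin. Fitting all labelings forces $\mathfrak R\ge1/8$, so

$$\mathsf D_L(\mathcal G)\le64\,\mathsf C_L(\mathcal G).\tag{2}$$

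### B. Representations of quantum channels

Let $\phi_{\rm DEP}(X)=\operatorname{Tr}(X)\mathbb I/d$. Following Ref. [2], let $W$ be the matrix of $\phi-\phi_{\rm DEP}$ in the orthonormal Pauli basis. We set

$$b(\phi)=\tfrac d2\|W\|_F^2,\qquad \mathcal G_b=\{\phi:b(\phi)\le b\}.$$

For one qubit, $b(\phi)=\|W\|_F^2$. We also describe $\phi$ by $d^2$ Kraus operators $M_k$, collected in the isometry $V=\sum_k|k\rangle\otimes M_k$, which has $d^4$ entries.

Three coefficients describe what a layer can preserve:

$$\tau(\phi)=\max_{\psi\perp\psi'}\tfrac12\big\|\phi(|\psi\rangle\langle\psi|-|\psi'\rangle\langle\psi'|)\big\|_1,$$

$$\kappa(\phi)=d\min_J\sum_{k,l}\big\|(J^\dagger M_k^\dagger M_lJ)^\circ\big\|_F^2,\qquad \nu(\phi)=d\min_{\|X\|_F=1}\sum_{k,l}\big|\operatorname{Tr}(M_k^\dagger M_lX)\big|^2 .$$

Here $\psi,\psi'$ are unit vectors, $J:\mathbb C^2\to\mathbb C^d$ is an isometry, and $B^\circ$ is the traceless part of $B$. None of the coefficients depends on the Kraus decomposition.

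The contraction coefficient $\tau$ equals $1$ exactly when $\phi$ transmits a bit without error. By the Knill-Laflamme conditions [8], $\kappa=0$ exactly when $\phi$ has a perfectly correctable qubit. Finally, $\nu>0$ exactly when the products $M_k^\dagger M_l$ span all matrices. This span is also the object that governs Heisenberg scaling in metrology [9].

**Lemma 1** (Distance from depolarizing). *Every channel satisfies*

$$\tau(\phi)^2\le b(\phi),\qquad \kappa(\phi)\ge3-b(\phi),\qquad 1-b(\phi)\le\nu(\phi)\le d.$$

The proof is in Appendix A.

### C. PAC-Bayesian framework

For a distribution $Q$ over classifiers, let $R(Q)$ and $\hat R(Q)$ be the true and empirical error of a classifier drawn from $Q$. Let $\mathrm{kl}$ denote the binary relative entropy.

**Lemma 2** (PAC-Bayes bound [10]). *Fix a prior $P$ and $N\ge8$. With probability at least $1-\delta$, every $Q$ satisfies*

$$N\,\mathrm{kl}\big(\hat R(Q)\,\|\,R(Q)\big)\le D_{\rm KL}(Q\|P)+\ln(2\sqrt N/\delta).$$

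We also use a standard variational bound [11] and its matrix analogue. Both are proved in Appendix D.

**Lemma 3** (Variational bound). *Each of the following classes has $\mathfrak R\le\sqrt{2c/N}$.*

1. *The averages $\mathbb E_{h\sim Q}h$ of $[0,1]$-valued functions, with $D_{\rm KL}(Q\|P)\le c$.*
2. *The functions $x\mapsto\operatorname{Tr}(\pi T_x)$, where $0\le T_x\le\mathbb I$ and $H=H^\dagger$ are fixed matrices, and the state $\pi$ satisfies $\operatorname{Tr}(\pi H)+\ln\operatorname{Tr}e^{-H}\le c$.*

## III. Results

We first state the thresholds. We then give the non-uniform bound behind them, and finally allow a side register.

### A. Thresholds for data re-uploading models

Define

$$\Psi_L(\Delta)=L\ln\big(2+\min\{L,1/\Delta\}\big),$$

with the convention $1/\Delta=\infty$ for $\Delta\le0$. We write $A\asymp B$ if $cB\le A\le\mathrm{poly}(d)B$ for an absolute constant $c>0$.

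**Theorem 4** (Two thresholds). *For all $n\ge1$, $L\ge3$ and $b\ge1/2$,*

$$\mathsf C_L(\mathcal G_b),\ \mathsf D_L(\mathcal G_b)\ \asymp\ \begin{cases}\min\{L,\,1/(1-b)\},&b<1,\\[2pt] \Psi_L(3-b),&b\ge1.\end{cases}$$

The estimates are uniform in $b$, so they also describe both transitions. For comparison, take the qubit layer that maps the Bloch vector $r$ to $\sqrt b\,\langle e,r\rangle e$, with $e=(1,1,1)/\sqrt3$ and $\frac12\le b<1$. The entries of $W$ sum to $3\sqrt b$, so the complexity term in Theorem 4 of Ref. [2] contains a factor $(9b)^{L-1}$. Here the whole class $\mathcal G_b$ has complexity bounded in $L$.

The same three behaviors exhaust the possibilities for general families of layers.

**Theorem 5** (Trichotomy). *Let $\mathcal G$ be a nonempty compact set of channels, closed under precomposition with unitaries. With constants depending on $\mathcal G$, both $\mathsf C_L(\mathcal G)$ and $\mathsf D_L(\mathcal G)$ are*

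1. *$O(1)$ if no channel in $\mathcal G$ transmits a bit without error;*
2. *$\Theta(L)$ if some channel does, but none has a perfectly correctable qubit;*
3. *$\Theta(L\log L)$ if some channel has a perfectly correctable qubit.*

### B. PAC-Bayes generalization bound from coherence lengths

Given trained layers $w$, scan them in order and close a *segment* as soon as the sum of $\kappa(\phi_j)$ over its layers reaches $1$. The last segment may be incomplete. If the segments have lengths $\ell_1,\ell_2,\dots$, set

$$\mathcal K(w)=\sum_i\ell_i\ln(d\,\ell_i).$$

This quantity lies between $L\ln d$ and $L\ln(dL)$.

**Theorem 6** (Exact posterior). *For every model (1) there is a prior $P$ over deterministic classifiers with the following property. Each $w$ has a posterior $Q_w$ such that*

$$\Pr_{h\sim Q_w}[h(x)=y]=f_w(x)[y]\quad\text{for all }x,y,\qquad D_{\rm KL}(Q_w\|P)=O\big(d^4\mathcal K(w)\big).$$

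*Consequently, for $0<\gamma\le1$, with probability at least $1-\delta$ every $w$ satisfies*

$$L_0(f_w)\le\hat L_\gamma(f_w)+O\left(\sqrt{\frac{K^2d^4\,\mathcal K(w)+\ln(2/\delta)}{\gamma^2N}}\right).\tag{3}$$

*The implicit constants are absolute.*

Since the representation is exact, Lemma 2 also bounds the single-shot error of the device, with no margin assumption.

*Proof sketch.* We unravel the circuit into a pure-state trajectory and sample one block of layers at a time, using one uniform random number per block. Most values of this number determine the outcome from a coarse description of the block and of the incoming state. Rare values require more digits, and this demand passes to earlier blocks. When $\kappa$ is positive, trajectories contract, so the demand decreases on average as it travels backward. We dominate it by a stable queue that does not depend on $x$. The digits requested by this queue therefore serve all inputs at once. Appendices B and D give the full proof. ∎

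### C. Extension to models with a side register

Now let layer $j$ act as $\phi_j\otimes\mathrm{id}$, with a side register of any finite dimension available to the encodings and the measurement. This includes circuits of arbitrary width containing $L$ trainable $n$-qubit channels. We write $\mathsf C_L^+$ and $\mathsf D_L^+$ for the resulting complexities, maximized over side registers.

**Theorem 7** (Side register).

1. *Bound (3) holds for every side register, with $\mathcal K(w)$ replaced by*
$$\sum_{j=1}^L\ln\frac{d^2}{\max\{\nu(\phi_j),\gamma/L\}}.$$
2. *For $L\ge3$ and $b\ge1/2$, we have $\mathsf C_L^+(\mathcal G_b),\mathsf D_L^+(\mathcal G_b)\asymp\Psi_L(1-b)$. One side qubit suffices for the lower bound.*
3. *For $\mathcal G$ as in Theorem 5, both complexities are $\Theta(L\log L)$ if $\nu$ vanishes somewhere on $\mathcal G$, and $O(L)$ otherwise.*

**Application to dynamic circuits.** The dynamic operation studied in Ref. [2] applies a fixed qubit unitary with some probability. Its Bloch matrix has singular values $(1,\lambda,\lambda)$, and we assume $\lambda<1$. Then $\tau=1$, $\kappa=2(1-\lambda^2)$ and $\nu=0$. A one-qubit model with a trainable unitary and one such operation per layer therefore has complexity $\Theta(L)$. A side register raises this to $\Theta(L\log L)$. Without a side register, two such operations with different axes give $\tau<1$, and the dependence on depth disappears.

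**Application to amplitude damping.** Damping with a fixed rate in $(0,1)$ has $\nu>0$, and so does its tensor square. Suppose that $L$ trainable two-qubit unitaries are each followed by damping on both qubits. The sample complexity is then $O(L)$ in every architecture, even if all other operations are noiseless.

## IV. Discussion

For deep models, the distance from the depolarizing channel matters through what a layer can preserve. Lowering $b$ from $2.9$ to $1$ changes the worst-case sample complexity by a factor independent of depth. Lowering it from $1$ to $0.9$ removes the dependence on depth altogether. Thus a norm penalty has its largest effect when it carries the layers across a threshold. The logarithm in the covering bound of Ref. [4] also acquires a physical meaning: it is necessary exactly when a qubit can be protected from layer to layer.

Our results have two limitations. First, the bounds match only up to factors polynomial in $d$, which are exponential in the number of qubits per layer. We do not determine the joint dependence on $d$ and $L$. Second, the lower bounds are worst-case over encodings. They use inputs that control the encoding slots separately, and a restricted encoding may need fewer samples.

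## V. Methods

### A. Contraction of trajectories

For vectors $u,v$, the number $\|u\wedge v\|$ is the square root of their Gram determinant. The following lemma is the only place where dissipation enters Theorem 6.

**Lemma 8** (Area contraction). *There are finitely many matrices $G_g(V)$, linear in $V$, such that $\sum_gG_g\rho G_g^\dagger=\sum_kM_k\rho M_k^\dagger$ for every matrix $V$. If $V$ is an isometry describing $\phi$, then*

$$\sum_g\|G_gu\wedge G_gv\|\le\Big(1-\frac{\kappa(\phi)}{8d^3}\Big)\|u\wedge v\|.$$

Purification of trajectories without dark subspaces is due to Maassen and Kümmerer [12], and we take the use of exterior squares from Benoist, Fraas, Pautrat and Pellegrini [13]. Our sampler adapts the decompositions used in perfect simulation [14, 15]. Brassard, Devroye and Gravel [16] sampled quantum measurements exactly by requesting digits interactively. In our construction the requests are independent of the input, and their expected number per layer is controlled by coherence lengths.

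### B. Exact programs

With a side register, trajectories need not contract. We replace the classical description by a quantum one.

**Lemma 9** (Exact programs). *For each $d$ there are a separable program space, a Hamiltonian $H\ge0$ on it with $\ln\operatorname{Tr}e^{-H}\le d^4$, and a channel $\mathcal P$ with the following property. Every $\phi$ with $\nu(\phi)>0$ has a program state $\pi_\phi$ such that*

$$\mathcal P(\,\cdot\otimes\pi_\phi)=\phi,\qquad\operatorname{Tr}(\pi_\phi H)=O\big(d^4\ln(d^2/\nu(\phi))\big).$$

Simulating channels by states is a standard method in metrology [17], and bounding what a state can memorize goes back to random access codes [18]. Exact programming of extreme channels is delicate: the amplitude damping family has no finite-dimensional processor [19] (see also Ref. [20]). Lemma 9 uses infinite-dimensional programs of small energy and is proved in Appendix C.

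---

# Supplementary Material

## Appendix A: Technical preliminaries on channels

### A.1 Proof of Lemma 1

On traceless matrices, $\phi$ acts as $W$. A difference $X$ of orthogonal pure states has $\|X\|_F=\sqrt2$. Hence $\|\phi(X)\|_1\le\sqrt{2d}\,\|W\|_F=2\sqrt{b(\phi)}$, which bounds $\tau$.

Fix $J$, and put $B_{kl}=J^\dagger M_k^\dagger M_lJ$ and $S_a=J\sigma_aJ^\dagger$ for $a=0,\dots,3$. Then

$$\|\phi(S_a)\|_F^2=\sum_{k,l}\operatorname{Tr}(\sigma_aB_{kl}\sigma_aB_{kl}^\dagger).$$

The identity $\sum_{a=1}^3\sigma_aB\sigma_a=3B-4B^\circ$ gives

$$4\sum_{k,l}\|B_{kl}^\circ\|_F^2=3\|\phi(S_0)\|_F^2-\sum_{a=1}^3\|\phi(S_a)\|_F^2\ \ge\ \frac{12}d-2\|W\|_F^2 .$$

The inequality holds because $\operatorname{Tr}\phi(S_0)=2$ and the three matrices $S_a/\sqrt2$ are orthonormal and traceless. Multiplying by $d/4$ yields $\kappa\ge3-b$.

The complementary channel $\phi^c(X)_{lk}=\operatorname{Tr}(M_k^\dagger M_lX)$ preserves Hermiticity. The minimum defining $\nu$ is therefore attained at a Hermitian $X=\sum_ax_a|a\rangle\langle a|$ with $\sum_ax_a^2=1$. Expanding the square gives

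$$\|\phi^c(X)\|_F^2=\sum_{a,a'}x_ax_{a'}\big\|\phi(|a\rangle\langle a'|)\big\|_F^2 .$$

The diagonal terms contribute at least $1/d$. Since $x_ax_{a'}\ge-1/2$, the other terms contribute at least $-\|W\|_F^2/2$. Thus $\nu\ge1-b$. Taking $X$ to be a pure state gives $\nu\le d$. ∎

### A.2 Proof of Lemma 8

Let each of $g_1,\dots,g_{d^2}$ run through the list $(0,0,0,0,\sqrt2,-\sqrt2,i\sqrt2,-i\sqrt2)$, and set $G_g=8^{-d^2/2}\sum_kg_kM_k$. Under the uniform average,

$$\mathbb E\,\bar g_kg_l=\delta_{kl},\qquad \mathbb E\,\bar g_kg_lg_{k'}\bar g_{l'}=\delta_{kl}\delta_{k'l'}+\delta_{kk'}\delta_{ll'}.$$

The first identity proves the first claim.

For the second claim, we may take $u,v$ to be the columns of an isometry $J$. Put $\Sigma_g=\sum_{k,l}\bar g_kg_lB_{kl}\ge0$ and $t_g=\frac12\operatorname{Tr}\Sigma_g$. Then $\mathbb Et_g=1$ and $t_g\le\sum_k|g_k|^2\le2d^2$. It follows that

$$\sqrt{\det\Sigma_g}=\sqrt{t_g^2-\tfrac12\|\Sigma_g^\circ\|_F^2}\le t_g-\frac{\|\Sigma_g^\circ\|_F^2}{8d^2}.$$

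Since $\sum_kB_{kk}^\circ=0$, the fourth-moment identity gives $\mathbb E\|\Sigma_g^\circ\|_F^2=\sum_{k,l}\|B_{kl}^\circ\|_F^2\ge\kappa/d$. The sum in the lemma equals $\mathbb E\sqrt{\det\Sigma_g}$, which completes the proof. ∎

## Appendix B: Construction of the posterior

We use the constants

$$D=16d,\qquad\eta=1/64,\qquad\varepsilon_0=1/(16D).$$

We absorb the preparation of $\rho_0$ into the first encoding and start from $|0\rangle$. We fix an isometry $V_j$ for each layer. Kraus operators for the encodings are read off the square roots of their Choi matrices, and so depend measurably on $x$.

### B.1 Blocks

Group consecutive segments into *blocks* of $n_0=\lceil8d^3\ln(128d^2)\rceil$ segments each. The last block may have fewer. If block $t$ contains $m_t$ layers, convexity of $z\ln z$ gives

$$\sum_tm_t\ln(dm_t)\le\sum_i\ell_i\ln(dn_0\ell_i)=O(\mathcal K(w)).\tag{B1}$$

Fix $x$ and a block. Its Kraus operators $A_i$ are the ordered products of encoding Kraus operators and matrices $G_g(V_j)$. In the last block we also include the measurement. For this we write $\Pi_y=\sum_a|e_{ya}\rangle\langle e_{ya}|$ and use the Kraus operators $|0\rangle\langle e_{ya}|$. We claim that every block satisfies

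$$\sum_i\|{\wedge^2}A_i\|\le\eta/4,\tag{B2}$$

where $({\wedge^2}A)(u\wedge v)=Au\wedge Av$.

In the last block all terms vanish, since the operators have rank at most one. For the other blocks, note that any Kraus family $\{E_i\}$ satisfies $\sum_i\|E_iu\wedge E_iv\|\le\sum_i\|E_iu\|\|E_iv\|\le1$ for orthonormal $u,v$. Apply this to the encodings and Lemma 8 to the layers, and sum over pairs of basis vectors. The result is at most $\binom d2e^{-n_0/(8d^3)}\le1/256$, as claimed.

### B.2 Digits of a block

Map $[-1,1]$ affinely to $[0,1]$ and expand the real and imaginary parts of all entries of $V_j$ in binary. Truncation to $s$ digits changes an entry by at most $2^{2-s}$. Any longer truncation is also within $2^{2-s}$ of this one.

**Lemma B.1.** *Consider a block of $m$ layers. There is $s_*=O(\ln(dm))$, depending only on $d$ and $m$, with the following property. Let $A_i^{(s)}$ be $A_i$ evaluated at the truncations to $s_*+s$ digits. There are weights $\omega_i\ge0$, determined by $x$ and the first $s_*$ digits, such that $\sum_i\omega_i\le1$ and, for all $s\ge0$,*

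$$\|A_i\|^2,\ \|A_i^{(s)}\|^2\le D\omega_i,\qquad \|A_i-A_i^{(s)}\|\le\eta\varepsilon_02^{-s}\sqrt{\omega_i},\qquad\|{\wedge^2}A_i\|\le\eta\omega_i.\tag{B3}$$

*Proof.* Put $\delta_0=1/(2md^4)$ and $\zeta=\eta\varepsilon_0/\sqrt D$. Let $s_*$ be the least integer with $2^{2-s_*}\le\zeta\delta_0/m$, and let $V_j^{(0)}$ be the truncation to $s_*$ digits.

The operator $A_i$ is linear in each $V_j$. Expanding around the matrices $V_j^{(0)}$ gives

$$A_i=\sum_{\alpha\in\{0,\dots,d^4\}^m}c_\alpha A_{i,\alpha}.$$

In $A_{i,\alpha}$, the matrix $V_j$ is replaced by $V_j^{(0)}$ if $\alpha_j=0$, and by the $\alpha_j$-th matrix unit otherwise. The coefficient $c_\alpha$ is the product of the corresponding entries of the matrices $V_j-V_j^{(0)}$. The same expansion, with truncated entries, gives $A_i^{(s)}$.

Let $|\alpha|$ count the nonzero indices, and set $a_i=\sum_\alpha\delta_0^{|\alpha|}\|A_{i,\alpha}\|$. Each coefficient has modulus at most $\delta_0^{|\alpha|}$. Truncation changes it by at most $m\delta_0^{|\alpha|-1}2^{2-s_*-s}$. Hence

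$$\|A_i\|,\ \|A_i^{(s)}\|\le a_i,\qquad\|A_i-A_i^{(s)}\|\le\zeta2^{-s}a_i .$$

In particular, $\|{\wedge^2}A_i-{\wedge^2}A_i^{(0)}\|\le2\zeta a_i^2$.

For any matrix $V$, Lemma 8 gives $\sum_g\|G_g(V)\psi\|^2=\|V\psi\|^2$. Also $\|V_j^{(0)}\|\le1+d^2\delta_0$. Therefore

$$\Big(\sum_i\|A_{i,\alpha}\|_F^2\Big)^{1/2}\le\sqrt d\,(1+d^2\delta_0)^{m-|\alpha|}.$$

Minkowski's inequality now yields $\sum_ia_i^2\le d(1+d^2\delta_0+d^4\delta_0)^{2m}\le e^2d\le D/2$. Define

$$\omega_i=\frac{a_i^2}D+\frac{\|{\wedge^2}A_i^{(0)}\|+2\zeta a_i^2}{\eta}.$$

These weights satisfy (B3). By (B2), their sum is at most $\frac12+\frac14+2\zeta D/\eta\le1$. ∎

### B.3 One exact sampling step

For nonzero vectors, let $\operatorname{dist}(u,v)=\|u\wedge v\|/(\|u\|\|v\|)$. This is the trace distance of the associated pure states, and it is at most $\|u-v\|/\|u\|$.

A *name* of a unit vector $\psi$ is a sequence of unit vectors $\psi^{(s)}$, $s\ge0$, with $\operatorname{dist}(\psi,\psi^{(s)})\le\varepsilon_02^{-s}$. The *data of level $s$* are $\psi^{(0)},\dots,\psi^{(s)}$ together with the first $s_*+s$ digits of the block. For $u\in[0,1)$, let $k(u)\ge0$ be the integer $k$ with $1-2^{-k}\le u<1-2^{-k-1}$.

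**Lemma B.2.** *Given a name of $\psi$, one can assign to each $u\in[0,1)$ an outcome $i$ and a name of $A_i\psi/\|A_i\psi\|$ such that:*

1. *for uniform $u$, the outcome $i$ has probability $p_i=\|A_i\psi\|^2$;*
2. *for every $s$, the outcome and the terms $0,\dots,s$ of the new name are determined by $x$, $u$ and the data of level $k(u)+(s-2)_+$.*

*Proof.* Put $p_i^{(k)}=\|A_i^{(k)}\psi^{(k)}\|^2$. By (B3),

$$\big|p_i-\|A_i\psi^{(k)}\|^2\big|\le D\omega_i\varepsilon_02^{-k}=2^{-k-4}\omega_i.\tag{B4}$$

Replacing $A_i$ by $A_i^{(k)}$ adds an error of at most $2\sqrt D\,\eta\varepsilon_02^{-k}\omega_i\le2^{-k-4}\omega_i$. Hence the numbers $q_i^{(k)}=\big(p_i^{(k)}-\frac382^{-k}\omega_i\big)_+$ satisfy

$$(p_i-2^{-k-1}\omega_i)_+\le q_i^{(k)}\le(p_i-2^{-k-2}\omega_i)_+ .$$

They increase to $p_i$ as $k$ grows, and $\sum_iq_i^{(k)}\ge1-2^{-k-1}$.

Set $q_i^{(-1)}=0$. Tile $[0,1)$ by half-open intervals of lengths $q_i^{(k)}-q_i^{(k-1)}$, ordered first by $k$ and then by $i$. Output the index $i$ of the interval containing $u$. This proves the first claim.

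Now let $k=k(u)$. The point $u$ lies in an interval of level at most $k$, so the data of level $k$ determine the outcome. Moreover $q_i^{(k)}>0$, which implies

$$p_i>2^{-k-2}\omega_i>0 .$$

For $s\ge0$, put $s'=k+(s-2)_+$. We define term $s$ of the new name by normalizing $A_i^{(s')}\psi^{(s')}$. Since $s'\ge k$, (B4) gives $\|A_i\psi^{(s')}\|^2\ge2^{-k-3}\omega_i$. By (B3),

$$\operatorname{dist}(A_i\psi,A_i\psi^{(s')})\le\frac{\|{\wedge^2}A_i\|\,\varepsilon_02^{-s'}}{\|A_i\psi\|\,\|A_i\psi^{(s')}\|}\le\eta\varepsilon_02^{k+3-s'},$$

$$\frac{\|(A_i-A_i^{(s')})\psi^{(s')}\|}{\|A_i\psi^{(s')}\|}\le\eta\varepsilon_02^{k+3-s'}<1 .$$

The new vector is therefore nonzero. Its distance from $A_i\psi$ is at most $16\eta\varepsilon_02^{k-s'}\le\varepsilon_02^{-s}$, so the new sequence is a name. The second claim follows because $s'$ is nondecreasing in $s$. ∎

### B.4 KL divergence

Let there be $T$ blocks, and draw independent uniform numbers $u_1,\dots,u_L$. Start from the constant name of $|0\rangle$ and apply Lemma B.2 to block $t$ with $u_t$. The name entering block $t$ does not depend on $u_t,u_{t+1},\dots$, so the outcomes have exactly the law of the quantum trajectory. In particular, the final label has law $f_w(x)$.

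Define the demands backward by

$$s_T=0,\qquad s_{t-1}=k(u_t)+(s_t-2)_+ .$$

Suppose we know $s_*(m_t)+s_{t-1}$ digits of each block $t$. By Lemma B.2 and induction on $t$, these digits, together with $x$ and $u$, determine each outcome and the terms $0,\dots,s_t$ of each outgoing name. The demands do not depend on $x$.

For $z=4/3$ we have $\mathbb Ez^{k(u)}=\sum_k2^{-k-1}z^k=3/2$. Since $s_t$ is independent of $u_t$,

$$\mathbb Ez^{s_{t-1}}\le\tfrac32\big(1+\tfrac9{16}\mathbb Ez^{s_t}\big).$$

Induction gives $\mathbb Ez^{s_t}\le48/5$, and Jensen's inequality gives $\mathbb Es_t<8$.

Let $\mathrm{code}(w,u)$ consist of $L-1$ bits marking the block boundaries, followed by the digits just specified. By (B1),

$$\mathbb E|\mathrm{code}(w,u)|\le L+2d^4\sum_tm_t\big(s_*(m_t)+8\big)=O(d^4\mathcal K(w)).$$

Any pair consisting of $u$ and an infinite bit string defines a classifier: read a code from the start of the string, and run the procedure above on $x$. If an invalid code makes a step undefined, output the label $1$.

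Under $P$, both $u$ and the bits are uniform. Under $Q_w$, the vector $u$ is uniform and the string is conditioned to begin with $\mathrm{code}(w,u)$. Then $Q_w$ reproduces $f_w$, and $D_{\rm KL}(Q_w\|P)\le\ln2\cdot\mathbb E|\mathrm{code}(w,u)|$. This proves the first part of Theorem 6. ∎

## Appendix C: Proof of Lemma 9

### C.1 A local processor

Fix an isometry $V_0$ whose channel has $\nu\ge\nu_0>0$. For a matrix $C$ on the environment, write $\Gamma_V(C)=V^\dagger(C\otimes\mathbb I)V$.

The map $\Gamma_{V_0}$ is the adjoint of the complementary channel $\phi_0^c$, whose least singular value is at least $\sqrt{\nu_0/d}$. Hence $\mathcal S=\phi_0^c\,(\Gamma_{V_0}\phi_0^c)^{-1}$ is a Hermiticity-preserving right inverse of $\Gamma_{V_0}$, with $\|\mathcal S(Y)\|_F\le\sqrt{d/\nu_0}\,\|Y\|_F$. Expanding in $d^2$ matrix units shows that, for any auxiliary Hilbert space,

$$\|(\mathcal S\otimes\mathrm{id})(Y)\|\le\Lambda\|Y\|,\qquad\Lambda=d^2\sqrt{d/\nu_0}.$$

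Put $\delta_1=1/(6d^4\Lambda)$. Take $d^4$ oscillators, one for each matrix unit $E_p$. Let $S_p$ be the backward shift on oscillator $p$, so that $S_p|j\rangle=|j-1\rangle$ and $S_p|0\rangle=0$. Define

$$\hat V=V_0\otimes\mathbb I+\delta_1\sum_pE_p\otimes S_p,\qquad\mathcal T(Y)=\hat V^\dagger\big[(\mathcal S\otimes\mathrm{id})(Y)\otimes\mathbb I_{\rm out}\big]\hat V .$$

With $V_0\otimes\mathbb I$ in place of $\hat V$, the map $\mathcal T$ would be the identity. Since $\|\hat V-V_0\otimes\mathbb I\|\le1/(6\Lambda)$, we obtain

$$\|\mathcal T(Y)-Y\|\le\tfrac12\|Y\|,\qquad\|\mathbb I-\hat V^\dagger\hat V\|\le\frac1{2\Lambda}.\tag{C1}$$

A Neumann series therefore gives a Hermitian solution of

$$\mathcal T(Y)=\mathbb I-\hat V^\dagger\hat V\tag{C2}$$

with $\|Y\|\le1/\Lambda$. The operator $\hat C=\mathbb I+(\mathcal S\otimes\mathrm{id})(Y)$ on environment and oscillators is positive semidefinite. By (C2), $U=(\hat C^{1/2}\otimes\mathbb I_{\rm out})\hat V$ is an isometry. The processor applies $U$ and keeps only the output system.

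Now let $V=V_0+\delta_1\sum_pz_pE_p$ be an isometry with all $|z_p|\le1/2$. Its program is

$$|z\rangle=\bigotimes_p\sqrt{1-|z_p|^2}\,\sum_{j\ge0}z_p^j|j\rangle .$$

Since $S_p|z\rangle=z_p|z\rangle$, we have $\hat V(\psi\otimes|z\rangle)=V\psi\otimes|z\rangle$. Put $Y_z=\langle z|Y|z\rangle$. Compressing (C2) to $|z\rangle$ gives

$$\Gamma_V\mathcal S(Y_z)=\mathbb I-V^\dagger V=0 .$$

The estimate leading to (C1) also gives $\|\Gamma_V\mathcal S(Y_z)-Y_z\|\le\frac12\|Y_z\|$. Hence $Y_z=0$ and $\langle z|\hat C|z\rangle=\mathbb I$. For every output observable $O$,

$$\langle z|U^\dagger(\mathbb I\otimes O)U|z\rangle=V^\dagger\big(\langle z|\hat C|z\rangle\otimes O\big)V=V^\dagger(\mathbb I\otimes O)V .$$

Thus the processor implements the channel of $V$ exactly.

### C.2 Covering all channels

For each integer $s\ge1$, take $\nu_0=d2^{-s}$. Among the isometries with $\nu\ge\nu_0$, choose a maximal $\delta_1/2$-separated set $\mathcal N_s$ in the entrywise maximum norm. A volume estimate gives $|\mathcal N_s|\le(1+4/\delta_1)^{2d^4}$.

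The program holds a label $(s,V_0)$ with $V_0\in\mathcal N_s$, together with the oscillators. The processor measures the label and runs the corresponding local processor. Let $H$ be the total occupation number plus $s+\ln|\mathcal N_s|$. Then

$$\operatorname{Tr}e^{-H}\le(1-e^{-1})^{-d^4}\sum_{s\ge1}e^{-s}\le e^{d^4}.$$

For a given $\phi$, use the least $s$ with $d2^{-s}\le\nu(\phi)$ and a nearest point of $\mathcal N_s$. Each oscillator has mean occupation $|z_p|^2/(1-|z_p|^2)\le1/3$. The energy is therefore $O(d^4\ln(d^2/\nu(\phi)))$. ∎

## Appendix D: Generalization bounds

We use two standard facts [21]. Composing a class with an $a$-Lipschitz function multiplies $\mathfrak R$ by at most $a$. For a $[0,1]$-valued class, with probability at least $1-\delta$, every expectation exceeds its empirical mean by at most $2\mathfrak R+3\sqrt{\ln(2/\delta)/(2N)}$.

### D.1 Proof of Lemma 3

Let $X=\sum_i\varepsilon_iT_{x_i}$ and $\lambda>0$. Every state satisfies $\lambda\operatorname{Tr}(\pi X)\le\operatorname{Tr}(\pi H)+\ln\operatorname{Tr}e^{\lambda X-H}$. For Hermitian $A$, the Golden-Thompson inequality gives

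$$\mathbb E\operatorname{Tr}e^{A+\lambda\varepsilon_iT_{x_i}}\le\operatorname{Tr}\big[e^A\cosh(\lambda T_{x_i})\big]\le e^{\lambda^2/2}\operatorname{Tr}e^A .$$

Removing the signs one at a time and applying Jensen's inequality yields $\lambda N\mathfrak R\le c+N\lambda^2/2$. The first class satisfies the same inequality, by the variational formula $\mathbb E_QF\le D_{\rm KL}(Q\|P)+\ln\mathbb E_Pe^F$. Take $\lambda=\sqrt{2c/N}$. ∎

### D.2 Margin bounds

For an integer $c\ge1$, let $\mathcal F_c$ contain the models with $D_{\rm KL}(Q_w\|P)\le c$. By Lemma 3, the functions $(x,y)\mapsto f_w(x)[y]$ from $\mathcal F_c$ have $\mathfrak R\le\sqrt{2c/N}$.

With a side register, let $\mathcal F_c$ instead contain the models with $\sum_j[\operatorname{Tr}(\pi_{\phi_j}H)+d^4]\le c$. Replacing each layer by the processor gives

$$f_w(x)[y]=\operatorname{Tr}\Big[T_{x,y}\bigotimes_j\pi_{\phi_j}\Big],$$

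with effects $T_{x,y}$ independent of $w$. The same Rademacher bound follows from the second part of Lemma 3. To reduce to finite dimension, it suffices to consider finitely many models, one for each sign pattern. They use finitely many labels. Truncating and renormalizing their oscillator states increases neither the energy nor the partition function, and the truncated states converge.

The margin is the minimum of the $K-1$ differences $f(x)[y]-f(x)[y+s]$, with labels taken modulo $K$. Since $2\min\{a,a'\}=a+a'-|a-a'|$, the complexity of a minimum is at most the sum of the complexities. Margins from $\mathcal F_c$ thus have $\mathfrak R\le2K\sqrt{2c/N}$.

Compose the margin with the ramp that falls from $1$ at $\gamma/4$ to $0$ at $3\gamma/4$. Apply the standard bound with confidence parameter $\delta/(2c^2)$ for each $c$. With probability at least $1-\delta$, every $f$ within uniform distance $\gamma/8$ of a member of some $\mathcal F_c$ then satisfies

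$$L_0(f)\le\hat L_\gamma(f)+O\left(\sqrt{\frac{K^2c+\ln(2/\delta)}{\gamma^2N}}\right).$$

This proves (3) and completes Theorem 6.

For Theorem 7(1), put $p=\gamma/(8L)$. Replace each layer with $\nu(\phi_j)<\gamma/L$ by $(1-p)\phi_j+p\,\phi_{\rm DEP}$. The outputs change by at most $\gamma/8$. The new layer has a Kraus family containing $\sqrt p$ times that of $\phi_{\rm DEP}$, so its coefficient $\nu$ is at least $p^2\nu(\phi_{\rm DEP})\ge p^2$. Lemma 9 gives the stated complexity. ∎

### D.3 Upper bounds on the sample complexity

If $\kappa\ge\Delta>0$ on $\mathcal G$, every segment has length at most $\min\{L,\lceil1/\Delta\rceil\}$. Segments always have length at most $L$. Theorem 6 and Lemma 3 therefore give, for any real $\Delta$,

$$\mathsf C_L(\mathcal G)\le\mathrm{poly}(d)\,\Psi_L(\Delta)\qquad\text{if }\kappa\ge\Delta\text{ on }\mathcal G.\tag{D1}$$

If $\nu\ge\Delta>0$ on $\mathcal G$, Appendix D.2 gives $\mathsf C_L^+=O(d^4L\ln(d^2/\Delta))$. In addition, the covering argument of Ref. [4] always applies. The output is $2$-Lipschitz in each $V_j$, so the metric entropy at scale $\epsilon$ is at most $2d^4L\ln(1+4L/\epsilon)$. Dudley's integral then gives $\mathsf C_L^+=O(d^4L\ln(2L))$. Together,

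$$\mathsf C_L^+(\mathcal G)\le\mathrm{poly}(d)\,\Psi_L(\Delta)\qquad\text{if }\nu\ge\Delta\text{ on }\mathcal G.\tag{D2}$$

Finally, suppose that $\tau\le\tau_0<1$ on $\mathcal G$. Every traceless Hermitian matrix of trace norm $2$ is a mixture of differences of orthogonal pure states. Each layer thus contracts traceless Hermitian matrices by $\tau_0$ in trace norm. Choose $m$ with $\tau_0^m\le\alpha:=1/(8d^2)$.

For $L>m$, let $\rho$ be the state after $L-m$ layers, and let $\Phi$ be the rest of the circuit. In the Pauli basis,

$$f_w(x)[1]=\operatorname{Tr}[\Pi_1\Phi(\mathbb I/d)]+\sum_{A\ne0}r_Ao_A,\qquad r_A=\operatorname{Tr}(\sigma_A\rho),\quad o_A=\operatorname{Tr}[\Pi_1\Phi(\sigma_A/d)].$$

Here $|r_A|\le1$ and $|o_A|\le\alpha$. Write $R_j=\sqrt{\mathsf C_j/N}$. The first term has complexity at most $R_m$. So does $o_A$, which is half the difference of the outputs on the states $(\mathbb I\pm\sigma_A)/d$. Measuring $(\mathbb I+\sigma_A)/2$ shows that $\mathfrak R(r_A)\le2R_{L-m}$.

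For classes bounded by $1$, the identity $4uv=(u+v)^2-(u-v)^2$ gives $\mathfrak R(uv)\le2\mathfrak R(u)+2\mathfrak R(v)$. Applying it to $r_A$ and $o_A/\alpha$ yields

$$R_L\le R_m+(d^2-1)(2R_m+4\alpha R_{L-m})\le2d^2R_m+\tfrac12R_{L-m}.$$

By induction, for every $L$,

$$\mathsf C_L(\mathcal G)\le16d^4\max_{j\le m}\mathsf C_j(\mathcal G).\tag{D3}$$

For $\mathcal G_b$, Lemma 1 allows $\Delta=3-b$ in (D1) and $\Delta=1-b$ in (D2). If $b<1$, it also allows $m=\lceil2\ln(8d^2)/(1-b)\rceil$ in (D3), while (D1) gives $\mathsf C_j\le\mathrm{poly}(d)\,j$. For a compact set $\mathcal G$, the continuous functions $\tau,\kappa,\nu$ attain their extrema. Together with (2), which holds equally with a side register, this proves all remaining upper bounds in Theorems 4, 5 and 7. ∎

## Appendix E: Lower bounds

By (2), it suffices to bound $\mathsf D_L$ and $\mathsf D_L^+$ from below. We measure $Z$ on one qubit, so a labeling is fitted if each $\langle Z\rangle$ has the required sign and modulus greater than $1/4$.

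### E.1 Reduction to one qubit

Given a qubit channel $\mathcal A$ and an isometry $J:\mathbb C^2\to\mathbb C^d$, define

$$\tilde{\mathcal A}(\rho)=\mathcal A(J^\dagger\rho J)\otimes\frac{\mathbb I_{d/2}}{d/2}+\operatorname{Tr}[(\mathbb I-JJ^\dagger)\rho]\,\frac{\mathbb I_d}d .$$

Its deviation from the depolarizing channel is that of $\mathcal A$, applied to $J^\dagger\rho J$ and tensored with a matrix of squared Frobenius norm $2/d$. Hence $b(\tilde{\mathcal A})=b(\mathcal A)$. An encoding can discard the second factor and reapply $J$. Lower bounds for $\mathcal G_b$ with $d=2$ therefore hold for every $d$.

### E.2 One label per layer

Put $\mu=\sqrt{\min\{b,1\}}$. For $s=\pm1$, let $\mathcal B_s$ map the Bloch vector $r$ to $(0,0,s\mu r_z)$. This channel lies in $\mathcal G_b$.

Let the input $x_j$ reset the qubit to $|0\rangle$ before layer $j$ and do nothing else. Then $\langle Z\rangle=\mu^{L-j+1}s_j\cdots s_L$, and these products can take any signs. For the last $\min\{L,\lfloor1/(1-b)\rfloor\}$ values of $j$, the modulus is at least $1/2$, because $b^{1/(1-b)}\ge1/4$ on $[\frac12,1)$. For $b\ge1$, all $L$ inputs qualify.

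With a side qubit, $x_j$ can send $|0\rangle$ through layer $j$ and store the result. Using $j<L$, this gives $\mathsf D_L^+(\mathcal G_b)\ge L-1$ for all $b\ge1/2$.

### E.3 Logarithmically many labels per coherent layer

Let $\mathcal D_{\lambda,\theta}$ fix the diagonal of a qubit state and multiply $\rho_{10}$ by $\lambda e^{i\pi\theta}$, where $0\le\lambda\le1$. It has $b=1+2\lambda^2$. The next construction adapts Lindström's Möbius method for coin weighing [22].

**Lemma E.1.** *If $m=2^k\le L-1$ and $\lambda^m>1/2$, then $\mathsf D_L(\{\mathcal D_{\lambda,\theta}\}_\theta)\ge k(L-1)/8$.*

*Proof.* Take a run of $m$ consecutive layers among the first $L-1$, and index their angles $\theta_T$ by the subsets $T\subseteq[k]$. The numbers $t_S=\sum_{T\supseteq S}\theta_T$ are related to the angles by an invertible triangular map, so we may choose them freely. Set $t_\emptyset=0$.

A family $\mathcal F$ of subsets defines an input as follows. Prepare $|+\rangle$ before the run, conjugate layer $T$ by $X$ whenever $T\notin\mathcal F$, and apply a Hadamard gate after the run. Later layers preserve $\langle Z\rangle$. Since the angles sum to zero,

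$$\langle Z\rangle=\lambda^m\cos\Big(2\pi\sum_{T\in\mathcal F}\theta_T\Big).$$

For $S\ne\emptyset$ and $0\le j<\lceil|S|/2\rceil$, choose $4^j$ subsets $A\subseteq S$ with $|S\setminus A|$ even. This is possible because $4^j\le2^{|S|-1}$. Let $\mathcal F_{S,j}$ contain the sets $T$ for which $T\cap S$ is one of the chosen subsets. By inclusion-exclusion,

$$\sum_{T:\,T\cap S=A}\theta_T=\sum_{A\subseteq S'\subseteq S}(-1)^{|S'\setminus A|}t_{S'} .$$

Hence $\sum_{T\in\mathcal F_{S,j}}\theta_T=4^jt_S+c_{S,j}$, where $c_{S,j}$ depends only on the numbers $t_{S'}$ with $S'\subsetneq S$.

A labeling prescribes a target of $0$ or $1/2$ modulo $1$ for each of these sums. Choose the numbers $t_S$ in order of increasing $|S|$, in the form $t_S=\sum_j\alpha_j4^{-j}$. For $j=0,1,\dots$, pick $|\alpha_j|\le1/2$ so that the partial sum through $j$ meets target $(S,j)$ exactly. The later terms move that sum by at most $\frac12\sum_{i\ge1}4^{-i}=1/6$. Every cosine then has the right sign and modulus at least $1/2$.

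One run thus fits all labelings of at least $\sum_S|S|/2=km/4$ inputs. The outputs on these inputs do not depend on the angles outside the run. There are at least $(L-1)/(2m)$ disjoint runs, which proves the lemma. ∎

For Theorem 4 with $b\ge1$, put $\Delta=(3-b)_+$ and $\lambda^2=1-\Delta/2$. If $\Delta>1/4$, the linear bound of Appendix E.2 suffices. Otherwise let $m\ge2$ be the largest power of two not exceeding $\min\{L-1,1/(2\Delta)\}$. Bernoulli's inequality gives $\lambda^m\ge1-m\Delta/2\ge3/4$, so Lemma E.1 yields $\mathsf D_L=\Omega(\Psi_L(\Delta))$.

For Theorem 7(2), put $\Delta=(1-b)_+$ and $\lambda^2=1-\Delta$. Use the layer that measures in the basis $(|0\rangle\pm e^{-i\pi\theta}|1\rangle)/\sqrt2$ and outputs the result in the computational basis, flipped with probability $(1-\lambda)/2$. It is unital and its Bloch matrix has the single nonzero singular value $\lambda$, so it lies in $\mathcal G_b$.

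Before this layer, the encoding maps the side qubit $a_0|0\rangle+a_1|1\rangle$ to $a_0|00\rangle+a_1|11\rangle$. The measurement leaves the side qubit in the state $a_0|0\rangle\pm e^{i\pi\theta}a_1|1\rangle$. The next encoding applies $Z$ according to the reported bit, so the net action on the side qubit is $\mathcal D_{\lambda,\theta}$. The correction after the last layer does not affect $\langle Z\rangle$ and can be omitted. The same choice of $m$, together with Appendix E.2, gives $\mathsf D_L^+=\Omega(\Psi_L(\Delta))$.

### E.4 General families

Suppose that $\phi\in\mathcal G$ maps two orthogonal pure states to orthogonal outputs. Precompose it with the identity or with a unitary exchanging these states. The encodings read and re-prepare the bit, which simulates $\mathcal B_\pm$ with $\mu=1$. Hence $\mathsf D_L\ge L$.

Suppose that $\kappa(\phi)=0$. Precompose $\phi$ with phase rotations of its correctable qubit, and include the recovery in the encodings and the measurement. This simulates $\mathcal D_{1,\theta}$, and Lemma E.1 gives $\mathsf D_L=\Omega(L\log L)$.

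Suppose that $\nu(\phi)=0$. There is a nonzero Hermitian $X=\sum_ax_a|a\rangle\langle a|$ with $\operatorname{Tr}(M_k^\dagger M_lX)=0$ for all $k,l$. Summing over $k=l$ shows that $X$ is traceless, and we scale its positive eigenvalues to sum to $1$. As in error-corrected metrology [9], use the side register to form

$$|\bar0\rangle=\sum_{x_a>0}\sqrt{x_a}\,|a\rangle|a\rangle,\qquad|\bar1\rangle=\sum_{x_a<0}\sqrt{-x_a}\,|a\rangle|a\rangle .$$

In this basis, the off-diagonal entries of $M_k^\dagger M_l\otimes\mathbb I$ vanish, and the diagonal entries differ by $\operatorname{Tr}(M_k^\dagger M_lX)=0$. The code is therefore correctable [8]. A phase on the negative eigenspace of $X$, applied before $\phi$, acts as a logical phase rotation. Lemma E.1 gives $\mathsf D_L^+=\Omega(L\log L)$.

This completes the proofs of Theorems 4, 5 and 7. ∎
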